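\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\W}{\bar{\boldsymbol{w}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Convergence Analysis of $\alpha$-SVRG under Multiple Minima:
Escape, Selection and Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficient of $\alpha$-SVRG sets how much gradient noise survives
variance reduction. We ask what this residual noise does when the risk has
several local minima. Each minimum has an index $\theta$, determined by its
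per-sample Hessians, the learning rate and the snapshot period. As
$\alpha\to1$, the time needed to leave the minimum is of exact order
$(1-\alpha)^{-\theta}$, so that barrier heights do not enter the exponent.
Under a reachability condition, the algorithm selects the minimum of largest
index. We find the convergence rate, the steady-state error, and all
power-law schedules of $\alpha$ that guarantee almost sure convergence to
this minimum. When it is the global one, an intermediate $\alpha$ attains
mean-square error $\epsilon$ in polynomially many iterations, while
constant-step SGD needs $e^{\Omega(1/\epsilon)}$ iterations and SVRG never
attains it. In dimension two or more, every nondegenerate multi-well risk
with weight decay can be split into losses for which this separation occurs.
\end{abstract}

\section{Introduction}
Let $Q_1,\dots,Q_N$ be smooth losses on $\mathbb{R}^M$, one per data sample.
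We seek
\begin{equation}
w^o\in\arg\min_w J(w),\qquad J(w)=\frac1N\sum_{n=1}^N Q_n(w),
\end{equation}
where the risk $J$ may have several local minimizers. Stochastic gradient
descent (SGD) follows the gradient of one random loss, and keeps fluctuating
under a constant learning rate. SVRG \cite{johnson} removes the fluctuations
with a control variate evaluated at a snapshot. This helps in finding
critical points \cite{reddi}, but often fails to help in deep learning
\cite{defazio}.

Yin et al.\ \cite{yin} proposed to scale the control variate by
$\alpha\in[0,1]$. With learning rate $\mu$, snapshot period $m$, snapshots
$\W_k=\w_{km}$ and independent uniform indices $\boldsymbol n_i$, their
$\alpha$-SVRG performs, for $km<i\le(k+1)m$,
\begin{align}\label{eq:update}
\w_i=\w_{i-1}-\mu\big(&\nabla Q_{\boldsymbol n_i}(\w_{i-1})\nonumber\\
&-\alpha\nabla Q_{\boldsymbol n_i}(\W_k)+\alpha\nabla J(\W_k)\big).
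\end{align}
Xiao, Park and Vlaski \cite{xiao} view $\alpha$ as a control on the residual
noise, and compare the iteration complexity of \eqref{eq:update} with those
of SGD ($\alpha=0$) and SVRG ($\alpha=1$) for strongly convex risks. There
SVRG already converges linearly, and noise has nothing to escape from. This
leaves a question: \emph{which minima does the residual noise lead to, and
how much can it gain over both endpoints?}

At a minimizer, the gradient noise of \eqref{eq:update} has the covariance of
SGD with batch size $(1-\alpha)^{-2}$. One might therefore expect
$(1-\alpha)^2$ to act as a temperature. That would mean exponentially long
escapes, Gibbs-type long-run weights as for small-step SGD \cite{azizian},
and logarithmic cooling schedules \cite{hajek}.

In this work we show that all three are replaced by power laws, governed by
one index per minimum (Theorems~\ref{th:escape}--\ref{th:anneal}). As a
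result, an intermediate $\alpha$ can be exponentially faster than the better
endpoint (Corollary~\ref{co:complexity}). We also show that the risk alone
places no restriction on which minimum is selected (Theorem~\ref{th:any}).

The index is the tail exponent of Kesten \cite{kesten}, which has been used
to explain heavy tails of SGD \cite{gurbuz,hodgkinson}. Per-sample Hessians
also govern the linear stability of SGD \cite{wu}, and polynomial escape
times are known for SGD with heavy-tailed noise \cite{wang}. Two works are
closest to ours. Rhee, Ryu and Seo \cite{rhee} find the exit time of a random
affine recursion up to a sub-polynomial factor, and up to constants in
dimension one; nonnegative matrices were treated in \cite{collamore}.
Freidlin and Koralov \cite{freidlin} obtain polynomial metastability for
diffusions with invariant points or surfaces under a small nondegenerate
perturbation. Neither covers \eqref{eq:update}, which is nonlinear and whose
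noise takes finitely many values. Our exit bounds are tight up to constants
in every dimension and allow the noise level to vary in time. These two
features let us decide the endpoints of the annealing range.

\section{Preliminaries}
This section states the assumptions, defines the index, and gives benchmarks
for SGD and SVRG. We write $\eta=1-\alpha$ and fix $\mu$ and $m\ge2$. One
epoch of \eqref{eq:update} with samples $\omega=(n_1,\dots,n_m)$ maps the
snapshot $w$ to a point $F_\eta(w,\omega)$.

Positive constants $c,C$ may depend on the losses, $\mu$, $m$, and the
neighborhoods and exponents in use, but not on $\eta$, $k$ or $\epsilon$. The
symbol $\asymp$ means equality up to such constants. Balls $\B(z,r)$ are
open, and $\B_z=\B(z,r)$ for a sufficiently small fixed $r$.

\subsection{Regularity Conditions}
\begin{assumption}[Smoothness and confinement]\label{as:1}
The losses are $C^3$ with $\delta$-Lipschitz gradients, and $\mu\delta\le1$.
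There is a compact set $\K$, containing $w_0$ and having all critical points
of $J$ in its interior, with $F_\eta(\K,\omega)\subset\K$ for all
$\eta\in[0,1]$ and all $\omega$.
\end{assumption}

Say that a function has \emph{weight decay} $\rho>0$ if it equals
$\frac\rho2\|w\|^2$ plus a $C^3$ function with bounded gradient and Hessian.
If all losses have weight decay $\rho$, then \eqref{eq:update} gives
$\|\w_i\|\le(1-\mu\rho)\|\w_{i-1}\|+C\mu$, and a large ball serves as $\K$.

\begin{assumption}[Nondegeneracy]\label{as:2}
At every critical point $z$ of $J$: (i) neither $0$ nor $1/\mu$ is an
eigenvalue of $H=\nabla^2J(z)$; (ii) the matrices $H_n=\nabla^2Q_n(z)$ have
no common invariant subspace other than $\{0\}$ and $\mathbb R^M$; (iii) the
gradients $g_n=\nabla Q_n(z)$ are not all zero.
\end{assumption}

In particular, there are finitely many critical points. We call those that
are not local minimizers saddles.

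\subsection{The Index of a Minimizer}
A critical point $z$ is fixed by every map $F_0(\cdot,\omega)$. Taylor
expansion gives, for $z+x\in\K$,
\begin{equation}\label{eq:lin}
F_\eta(z+x,\omega)-z=Ax+\eta b+O(\|x\|^2+\eta^2),
\end{equation}
where, with $B_n=I-\mu H_n$ and empty products equal to $I$,
\begin{align}
A=A(\omega)&=I-\mu\sum_{t=1}^mB_{n_m}\cdots B_{n_{t+1}}H,\label{eq:A}\\
b=b(\omega)&=-\mu\sum_{t=1}^mB_{n_m}\cdots B_{n_{t+1}}g_{n_t}.
\end{align}
All iterates of that epoch lie within $C_0(\|x\|+\eta)$ of $z$, for a
constant $C_0\ge1$. Note that $\E A=(I-\mu H)^m$ and $\E b=0$. For
independent copies $A_j$ of $A$, let
\begin{equation}
\lambda_z(s)=\lim_{k\to\infty}\big(\E\|A_k\cdots A_1\|^s\big)^{1/k}.
\end{equation}

\begin{definition}[Index]
The index of a local minimizer $z$ is
$\theta_z=\sup\{s>0:\lambda_z(s)<1\}$. For saddles we adopt the convention
$\theta_z=1$.
\end{definition}

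\begin{assumption}[Mean-square stability]\label{as:3}
Every local minimizer has $\lambda_z(2)<1$.
\end{assumption}

This holds for small $\mu$ (Proposition~\ref{pr:index}). The value
$\lambda_z(1)$ is at least the spectral radius of $\E A$, so it is positive,
and it exceeds $1$ at a saddle. By H\"older's inequality, $\ln\lambda_z$ is
convex and $\lambda_z(s)^{1/s}$ is nondecreasing. Hence a local minimizer has
$\theta_z>2$ and $\lambda_z<1$ on $[1,\theta_z)$. If $\theta_z<\infty$, then
$\lambda_z(\theta_z)=1$ and $\lambda_z>1$ on $(\theta_z,\infty)$.

\begin{definition}[Reachable and dominant minimizers]
A local minimizer $z$ is \emph{reachable} if, for every noncritical $w\in\K$
and every neighborhood of $z$, some finite sequence of samples takes the SVRG
snapshot from $w$ into that neighborhood. When there are at least two local
minimizers, $z$ is \emph{dominant} if it is reachable and its index is
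strictly the largest.
\end{definition}

Bounded noise need not connect different basins, so global statements require
a condition of this kind; compare \cite[Assumption~4]{azizian}.
Proposition~\ref{pr:reach} gives a sufficient condition.

\subsection{Iteration Complexity}
As in \cite{xiao}, algorithms are compared through
\begin{equation}
i^o=\min\{i:\E\|w^o-\w_i\|^2\le\epsilon\}.
\end{equation}

\begin{proposition}[Iteration complexity of SGD and SVRG]\label{pr:bench}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $z\ne w^o$ be a local
minimizer. For all $w_0$ near $z$ and all small $\epsilon$, SVRG has
$i^o=\infty$, and SGD has $i^o\ge e^{c/\epsilon}$ for every constant learning
rate $\mu'\le1/(2\delta)$, with $c$ independent of $\mu'$.
\end{proposition}

From $w_0=z$ itself, SVRG never moves, however $\mu$ and $m$ are tuned.

\section{Convergence Analysis of $\alpha$-SVRG under Multiple Minima}
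We now turn to $0<\alpha<1$, under Assumptions~\ref{as:1}--\ref{as:3}.
Section~\ref{sec:proofs} contains the proofs. The basic estimate allows epoch
$k$ to use its own coefficient $\alpha_k=1-\eta_k$.

\begin{lemma}[Residence near a critical point]\label{le:local}
Let $z$ be a critical point and $T=\min\{k:\W_k\notin\B_z\}$. Let
$\eta_k\ge0$ be nonincreasing, with $\eta_0$ small enough.

(a) If $z$ is a local minimizer and $s\in[2,\theta_z]$ is finite, then for
all $k\ge1$,
\begin{equation}\label{eq:trap}
\PP(T\le k)\le C\Big(\|w_0-z\|^s+\sum_{j<k}\eta_j^s\Big).
\end{equation}

(b) If $\theta_z<\infty$, the $\eta_k$ are positive, and
$\inf_k\eta_{k+1}/\eta_k$ is close enough to $1$, then for all $w_0$,
\begin{equation}\label{eq:leave}
\E\sum_{k<T}\eta_k^{\theta_z}\le C.
\end{equation}
\end{lemma}

\begin{theorem}[Escape time of $\alpha$-SVRG]\label{th:escape}
Let $z$ be a local minimizer with $\theta_z<\infty$, and let $\mathcal U$ be
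an open neighborhood of $z$ whose closure contains no other local minimizer.
Suppose that $\mathcal U$ is small enough, or that some other local minimizer
is reachable. Then, for $w_0$ near $z$ and $\alpha<1$ near $1$,
\begin{equation}
\E\min\{k:\W_k\notin\mathcal U\}\asymp(1-\alpha)^{-\theta_z}.
\end{equation}
\end{theorem}

In the reachable case, leaving a whole basin thus takes only a constant
factor longer than leaving a small ball.

For the next three results, let $z^\star$ be a dominant minimizer. Let
$\theta_1\le\infty$ be its index, let $\theta_2$ be the second largest index,
and put
\[
\gamma=\min\{2,\theta_1-\theta_2\}.
\]

\begin{theorem}[Convergence of $\alpha$-SVRG]\label{th:conv}
For $\alpha<1$ near $1$, all $w_0\in\K$ and all $k$,
\begin{equation}\label{eq:conv}
\E\|z^\star-\w_{km}\|^2\le
Ce^{-c(1-\alpha)^{\theta_2}k}+C(1-\alpha)^\gamma .
\end{equation}
If $\theta_1<\infty$ and all local minimizers are reachable, then every
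invariant distribution $\pi$ of the snapshots on $\K$ satisfies
\begin{equation}\label{eq:weights}
\pi(\B_z)\asymp(1-\alpha)^{\theta_1-\theta_z}
\end{equation}
for each local minimizer $z$, and
$\int\|z^\star-w\|^2d\pi\asymp(1-\alpha)^\gamma$.
\end{theorem}

Neither exponent in \eqref{eq:conv} can be improved in general, by
\eqref{eq:trap} and the last statement.

\begin{corollary}[Iteration complexity of $\alpha$-SVRG]\label{co:complexity}
If $z^\star=w^o$, then for small $\epsilon$ the choice
$\alpha=1-c\epsilon^{1/\gamma}$ gives, from every $w_0\in\K$,
\begin{equation}
i^o\le C\epsilon^{-\theta_2/\gamma}\ln(1/\epsilon).
\end{equation}
\end{corollary}

This is to be compared with $e^{c/\epsilon}$ for SGD and $\infty$ for SVRG in
Proposition~\ref{pr:bench}. Counting gradient evaluations instead of
iterations changes only the constant.

\begin{theorem}[Time-varying $\alpha$]\label{th:anneal}
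Let $\alpha_k=1-(k+k_0)^{-\beta}$ with $\beta>0$. Then $\w_i\to z^\star$
almost surely for all $w_0\in\K$ and all $k_0\ge1$ if and only if
\begin{equation}\label{eq:window}
1/\theta_1<\beta\le1/\theta_2 .
\end{equation}
\end{theorem}

\subsection{When the Conditions Hold}
The results of this subsection do not presuppose
Assumptions~\ref{as:2} and~\ref{as:3}.

\begin{proposition}[Bounds on the index]\label{pr:index}
Let $\mu\delta\le1$, and let $z$ be a local minimizer with
$\nu=\lambda_{\min}(H)>0$ and $\varsigma=\max_n\|H_n-H\|>0$.

(a) If $s=\nu/(4\mu\varsigma^2)\ge2$, then $\lambda_z(s)<1$. Hence
$\theta_z\ge s$ and $\lambda_z(2)<1$.

(b) If, for some $n$,
\[
\zeta=\mu\nu\sum_{j=0}^{m-1}\big(1-\mu\lambda_{\min}(H_n)\big)^j-1>1,
\]
then $\theta_z\le m\ln N/\ln\zeta$. In particular, $\theta_z<\infty$ if
$\mu m\nu>2$ and some $H_n$ is not positive definite.
\end{proposition}

\begin{proposition}[Diverse curvature gives reachability]\label{pr:reach}
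Let $M\ge2$, let the losses have weight decay $\rho$, and let $\nabla^2J$ be
invertible at all critical points. Let $\nabla J$ be $L$-Lipschitz, and let
$G>0$ bound $\|\nabla J(w)-\rho w\|$. Suppose that
\begin{equation}\label{eq:hull}
\operatorname{conv}\{\nabla Q_n(v)-\nabla Q_n(w)\}_{n=1}^N
\supset\B(0,2L\|v-w\|)
\end{equation}
whenever $\|v\|,\|w\|\le12G/\rho$. There is $\tau_0$, depending only on $J$,
$L$ and $G$, such that for each $\tau\ge\tau_0$, all local minimizers are
reachable when $\mu=\tau/m$ and $m$ is large enough.
\end{proposition}

\begin{theorem}[Any minimizer can be dominant]\label{th:any}
Let $M\ge2$. Let $J$ have weight decay, an invertible Hessian at each
critical point, and at least two local minimizers. Let $z^\star$ be any one
of these. There are losses with average $J$, and $\tau>0$, such that for all
large $m$ and $\mu=\tau/m$, Assumptions~\ref{as:1}--\ref{as:3} hold, every
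local minimizer is reachable and has finite index, and $z^\star$ is dominant.
\end{theorem}

\subsection{Take-Away}
The power law has a simple explanation. During a run of low-curvature
samples, the stale full gradient keeps pushing in one direction, and the
epoch overshoots the minimizer. A fixed number of suitable epochs multiplies
the error by a fixed factor, with a fixed probability. Order $\ln(1/\eta)$
such epochs in a row turn an error of size $\eta$ into one of constant size,
and this event has probability polynomial in $\eta$.

SGD reduces its steady-state error by lowering $\mu$, which makes escapes
exponentially rare. Raising $\alpha$ reduces the error too, but leaves the
amplification intact. This is the source of the gain in
Corollary~\ref{co:complexity}.

The gain has three limits. First, the index does not involve the values of
$J$, so by Theorem~\ref{th:any} the selected minimum can also be the worst
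one. Second, indices grow at least like $1/\mu$, so the polynomial has high
degree for small learning rates, and the constants depend on the instance.
Third, the comparison with SGD concerns constant learning rates, as in
\cite{xiao}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{le:local}}
Use the coordinate $x=w-z$. Write $\x_k=\W_k-z$, $\lambda=\lambda_z$ and
$Pf(x)=\E f(F_\eta(z+x,\omega)-z)$. Step~1 uses the eigenmeasure construction
of Guivarc'h and Le Page \cite{guivarch}. Correcting an eigenfunction by
neighboring ones, as in Step~2, is an idea of Baxendale and Stroock
\cite{baxendale}.

\emph{Step 1: adapted norms.} Suppose that a subspace is invariant under all
$A(\omega)$. It is then invariant under $\E A=(I-\mu H)^m$. Since
$I-\mu H\succ0$, it is invariant under $H$. It is also invariant under
\[
\E[A\mid n_m=n]=I-\mu H-B_n\big(I-(I-\mu H)^{m-1}\big).
\]
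The last factor is an invertible polynomial in $H$, so the subspace is
invariant under every $B_n$. By Assumption~\ref{as:2}, it is $\{0\}$ or
$\mathbb R^M$.

Fix $s\ge1$. Map a probability measure $\xi$ on the unit sphere to the
measure
\[
f\mapsto\int\E\Big[\|A^\top u\|^s
f\Big(\frac{A^\top u}{\|A^\top u\|}\Big)\Big]\xi(du),
\]
divided by its mass; terms with $A^\top u=0$ count as zero. The mass is
bounded below because $\E A$ is invertible, so the map is weakly continuous.
By the Schauder--Tychonoff theorem it has a fixed point $\xi$. Let
$\lambda'$ be the corresponding mass.

The function $h_s(x)=\int|u^\top x|^s\xi(du)$ satisfies
$\E h_s(Ax)=\lambda'h_s(x)$. Its zero set is a proper subspace invariant
under all $A(\omega)$, hence $\{0\}$. So $h_s^{1/s}$ is a norm. Iterating on
basis vectors gives $\E\|A_k\cdots A_1\|^s\asymp(\lambda')^k$, so that
$\lambda'=\lambda(s)$.

\emph{Step 2: drift inequalities.} Put
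$D_s(x)=\|x\|^{s+1}+\eta\|x\|^{s-1}$. For $\|x\|\ge\eta$, the next point has
norm $O(\|x\|)$ and differs from $Ax$ by $O(\|x\|^2+\eta)$, by
\eqref{eq:lin}. Therefore
\begin{equation}\label{eq:pert}
|Ph_s-\lambda(s)h_s|\le CD_s\qquad(\|x\|\ge\eta).
\end{equation}
Consider the annulus $R\eta\le\|x\|\le r$, with $R$ large and $r$ small.
There $D_s\le(r+1/R)\|x\|^s$. So if $\lambda(s)\ne1$, the drift $Ph_s-h_s$
has the sign of $\lambda(s)-1$ on the annulus, and has magnitude at least
$c\|x\|^s\ge D_s$. On the core $\|x\|\le R\eta$ we have $Ph_s\le C\eta^s$. In
particular, at a local minimizer with $1\le s<\theta_z$,
\begin{equation}\label{eq:contract}
Ph_s\le(1-c)h_s+C\eta^s\quad\text{on }\B_z .
\end{equation}

Now let $z$ be a local minimizer and $s=\theta_z<\infty$. Since
$\lambda(s-1)<1<\lambda(s+1)$, the function $h_{s+1}-\eta h_{s-1}$ has drift
at least $cD_s$ on the annulus. Define
\[
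V^\pm_\eta=h_s\pm K(h_{s+1}-\eta h_{s-1}).
\]
For large $K$, \eqref{eq:pert} and $\lambda(s)=1$ give, on the annulus,
\begin{equation}\label{eq:drift}
PV^+_\eta\ge V^+_\eta+D_s,\qquad PV^-_\eta\le V^-_\eta-D_s .
\end{equation}
For $s<\theta_z$, the second inequality holds with $V^-_\eta=h_s$. At a
saddle, the first holds with $s=1$ and $V^+_\eta=h_1$. In all cases
$V^-_\eta$ is nondecreasing in $\eta$ and $V^+_\eta$ is nonincreasing. After
decreasing $r$ and increasing $R$, we also have $V^-_\eta\ge h_s/2$ on $\B_z$
and $V^+_\eta\ge h_s/2$ on the annulus.

\emph{Step 3: part (a).} Choose $a>0$ so small that, within $\B_z$,
$V^-_\eta<a$ implies $\|x\|<r/(2C_0)$. From such points the next snapshot is
in $\B_z$ when $\eta$ is small. Let $U_\eta=\min\{V^-_\eta,a\}$ on $\B_z$ and
$U_\eta=a$ elsewhere. Then
\begin{equation}\label{eq:Usize}
0\le U_\eta\le C(\|x\|^s+\eta\|x\|^{s-1}).
\end{equation}
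Choose $r'<r$ with $V^-_\eta<a$ on $\B'=\B(z,r')$ for all $\eta\le1$. For
small $\eta$,
\begin{equation}\label{eq:U}
PU_\eta\le U_\eta+(C\eta^s-D_s)\one_{\B'}\quad\text{on }\K .
\end{equation}
Indeed, this is trivial where $U_\eta=a$. Where $U_\eta<a$, it follows from
\eqref{eq:drift} on the annulus, and from $PU_\eta+D_s\le C\eta^s$ on the
core.

By monotonicity in $\eta$, the process
$U_{\eta_k}(\x_k)-C\sum_{j<k}\eta_j^s$ is a supermartingale. Stopping it at
$\min\{T,k\}$ gives
\[
a\PP(T\le k)\le U_{\eta_0}(\x_0)+C\sum_{j<k}\eta_j^s.
\]
With \eqref{eq:Usize} and $\eta\|x\|^{s-1}\le\eta^s+\|x\|^s$, this is
\eqref{eq:trap}.

For later use, put $\B''=\B(z,r'/(2C_0))$. For small $\eta$, one epoch from
$\B''$ ends in $\B'$. Also $D_s\ge c$ outside $\B''$.

\emph{Step 4: part (b).} Let $s=\theta_z$. Choose $K'$ with
$V^+_\eta\le K'\eta^s$ on the core. Then choose $R'>R$ with
$V^+_\eta>K'\eta^s$ for $R'\eta\le\|x\|\le r$. Consider the bounded process
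\[
Y_k=\max\{V^+_{\eta_k}(\x_k)-K'\eta_k^s,\,0\}.
\]
Let $k<T$. If $Y_k=0$, the expected increment is nonnegative. If $Y_k>0$,
then $\x_k$ is in the annulus, and the expected increment is at least
$D_s\ge\eta_k^s$, by \eqref{eq:drift} and monotonicity in $\eta$. Summing,
\begin{equation}\label{eq:outer}
\E\sum_{k<T}\eta_k^s\one\{\|\x_k\|\ge R'\eta_k\}\le C .
\end{equation}

To remove the indicator, we show that every point has an unbounded orbit
under compositions of the maps $y\mapsto Ay+b$. The vectors with bounded
orbit under the linear parts form an invariant subspace. It is proper because
$\lambda(s+1)>1$, so it is $\{0\}$. Hence at most one point $y$ has a bounded
affine orbit. The images of such a point have bounded orbits too, so $Ay+b=y$
for all $\omega$. Taking expectations gives $y=0$, since $I-\E A$ is
invertible. Then $b\equiv0$. But $\E[b\mid n_m=n]=-\mu g_n$, which
contradicts Assumption~\ref{as:2}.

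By compactness, there is $\ell$ such that each $y$ with $\|y\|\le R'$ is sent
to norm greater than $R'+1$ by a composition of at most $\ell$ maps. By
\eqref{eq:lin}, the rescaled chain $\x_j/\eta_j$ follows such a composition
within distance $1$, and $\W_j$ stays in $\B_z$ meanwhile, provided that
$\eta_0$ is small and the ratios $\eta_{j+1}/\eta_j$ are near $1$. We may
also assume $\eta_{k+\ell}\ge\eta_k/2$.

So on $\{k<T\}$, with conditional probability at least $N^{-m\ell}$, some
$j\in[k,k+\ell]$ satisfies $j<T$ and $\|\x_j\|\ge R'\eta_j$. The left side of
\eqref{eq:leave} is therefore at most $2^s(\ell+1)N^{m\ell}$ times that of
\eqref{eq:outer}.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:bench}}
By \eqref{eq:trap} with $\eta_k\equiv0$, SVRG stays within $C_0r$ of $z$
forever with probability at least $1/2$. Its mean-square error is thus
bounded away from zero.

For SGD, let $u_i=\E\|w^o-\w_i\|^2$ and
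$\sigma^2=\frac1N\sum_n\|\nabla Q_n(w^o)\|^2>0$. From a point $w$, the mean
of the next iterate is at distance at least $(1-\mu'\delta)\|w-w^o\|$ from
$w^o$. The sampled gradient has variance at least
$\sigma^2/2-\delta^2\|w-w^o\|^2$. Hence
\[
u_{i+1}\ge(1-2\mu'\delta)u_i+\mu'^2\sigma^2/2,
\]
and $u_i\ge\min\{u_0,\mu'\sigma^2/(4\delta)\}$ for all $i$. A finite $i^o$
therefore requires $\mu'\le4\delta\epsilon/\sigma^2$.

In $\B_z$, one step changes $\|w-z\|^2$ by at most $C\mu'$. For small $\mu'$,
the mean change is at most $-c\mu'$ when $\|w-z\|\ge r/2$. So for a small
fixed $\kappa>0$, the function $\exp(\kappa\|w-z\|^2/\mu')$ has nonpositive
drift there. On the rest of $\B_z$ its drift is at most
$Ce^{\kappa r^2/(4\mu')}$. By optional stopping, SGD started in $\B(z,r/2)$
leaves $\B_z$ within $i$ steps with probability at most
$C(1+i)e^{-3\kappa r^2/(4\mu')}$. For small $\epsilon$, this probability must
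be at least $1/2$ at $i=i^o$. Thus $i^o\ge e^{c/\epsilon}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:escape}}
We first record two consequences of reachability. Take $r$ and $\eta$ so
small that the balls $\B_y$ around the critical points are disjoint and no
epoch leads from one to another. Let $\K_0=\K\setminus\bigcup_y\B_y$.

Let $z'$ be reachable, and let $\B\subset\B_{z'}$ be a ball around it with
hitting time $S$. The set $\mathcal C=\K_0\cup(\B_{z'}\setminus\B)$ is
compact and contains no critical point. A sample sequence that steers SVRG
from $w$ into $\B$ also works for nearby starting points and small $\eta_k$.
A finite subcover yields $\ell$ and $p>0$ such that
\begin{equation}\label{eq:reach}
\PP_w(S\le\ell)\ge p\qquad(w\in\mathcal C)
\end{equation}
whenever all $\eta_k$ are small.

The mean number of visits to $\mathcal C$ before $S$ is then at most
$\ell/p$. For $y\ne z'$, each stay in $\B_y$ begins at time $0$ or right
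after such a visit. For constant $\eta$ and finite $\theta_y$, a stay has
mean length at most $C\eta^{-\theta_y}$, by \eqref{eq:leave}. Hence, from any
starting point,
\begin{equation}\label{eq:occ}
\E\sum_{k<S}\one_{\mathcal C}(\W_k)\le C,\quad
\E\sum_{k<S}\one_{\B_y}(\W_k)\le C\eta^{-\theta_y}.
\end{equation}

For the lower bound of the theorem, take $\B_z\subset\mathcal U$. Then
\eqref{eq:trap} gives $\PP(T\le c\eta^{-\theta_z})\le1/2$. For small
$\mathcal U$, the upper bound is \eqref{eq:leave} for a ball containing
$\mathcal U$. Otherwise let $z'\ne z$ be reachable, and take $r$ so small
that the balls around the other local minimizers miss $\mathcal U$. The exit
occurs no later than $S$. Until then the chain visits only $\mathcal C$,
$\B_z$ and balls around saddles, so \eqref{eq:occ} gives the
bound.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:conv} and
Corollary~\ref{co:complexity}}
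Apply Step~3 at $z^\star$ with $s=\theta_2+\gamma\le\theta_1$, and let $S$ be
the hitting time of $\B'$. By \eqref{eq:occ}, the function
$\Psi(w)=\eta^{\theta_2}\E_wS$ is bounded uniformly in $w$ and $\eta$. It
vanishes on $\B'$. Moreover, $P\Psi=0$ on $\B''$, and
$P\Psi=\Psi-\eta^{\theta_2}$ outside $\B'$. We can thus choose a constant
$c_1>0$ with $c_1P\Psi\le D_s/2$ on $\B'$. Put $\Phi=U_\eta+c_1\Psi$.

Outside $\B'$, \eqref{eq:U} gives $P\Phi\le\Phi-c_1\eta^{\theta_2}$, and
$\Phi$ is bounded. On $\B'$, it gives $P\Phi\le\Phi-D_s/2+C\eta^s$, and
$D_s\ge\eta\|x\|^{s-1}\ge c\eta\Phi$ by \eqref{eq:Usize}. So on all of $\K$,
\[
P\Phi\le(1-c\eta^{\theta_2})\Phi+C\eta^{s}.
\]
Iterating, and using $\Phi\ge a$ outside $\B_{z^\star}$, we get
\[
\PP(\W_k\notin\B_{z^\star})\le Ce^{-c\eta^{\theta_2}k}+C\eta^\gamma .
\]
By \eqref{eq:contract} and compactness,
\[
\E h_2(\x_{k+1})\le(1-c)\E h_2(\x_k)+C\eta^2
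+C\PP(\W_k\notin\B_{z^\star}).
\]
The contraction factor here does not depend on $\eta$, so iterating gives
\eqref{eq:conv}. Making each term of \eqref{eq:conv} at most $\epsilon/2$
proves Corollary~\ref{co:complexity}.

Now run the chain in stationarity, and let $q=\pi(\K_0)$. Stays in $\B_y$
have uniformly bounded mean length and follow visits to $\K_0$. Decomposing
by the most recent such visit gives
\begin{equation}\label{eq:piup}
\pi(\B_y)\le Cq\eta^{-\theta_y}
\end{equation}
for every critical point $y$.

For the converse, apply Step~3 at a local minimizer $z$ with $s=\theta_z$. By
\eqref{eq:reach}, the stationary probability of entering $\B'$ in a given
epoch is at least $pq/\ell$. It equals the probability of leaving $\B'$,
which is at most $\pi(\B'\setminus\B'')$. Integrating \eqref{eq:U} against
$\pi$ gives
\[
c\,\pi(\B'\setminus\B'')\le\int_{\B'}D_s\,d\pi\le C\eta^{\theta_z}\pi(\B_z).
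\]
Thus $\pi(\B_z)\asymp q\eta^{-\theta_z}$. With \eqref{eq:piup}, this yields
$1=q+\sum_y\pi(\B_y)\asymp q\eta^{-\theta_1}$, and \eqref{eq:weights}
follows.

The steady-state error is at most $C\eta^\gamma$ by \eqref{eq:conv}, and at
least $c\eta^{\theta_1-\theta_2}$ by \eqref{eq:weights}. Finally, some
$b(\omega)$ at $z^\star$ is nonzero. By \eqref{eq:lin}, this $\omega$ maps
$\B(z^\star,c\eta)$ into its complement when $c$ is small. The complement
therefore has mass at least $N^{-m}/2$, and the error is also at least a
constant times $\eta^2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:anneal}}
Lemma~\ref{le:local} and \eqref{eq:reach} apply from every sufficiently late
epoch. If $\beta\theta_y\le1$, then $\sum_k\eta_k^{\theta_y}=\infty$. By
\eqref{eq:leave}, the chain then almost surely does not stay in $\B_y$
forever. This rules out convergence to $z^\star$ when $\beta\le1/\theta_1$.

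If $\beta>1/\theta_2$, start at a minimizer $z$ of index $\theta_2$ and take
$k_0$ large. By \eqref{eq:trap}, the chain never leaves $\B_z$ with positive
probability. So \eqref{eq:window} is necessary.

Now assume \eqref{eq:window}, and fix $s\in(1/\beta,\theta_1)$. Then $s>2$
and $\sum_k\eta_k^s<\infty$. Let $\mathcal E$ be the event that
$\W_k\in\B_{z^\star}$ for all large $k$. The chain does not stay forever in
any other ball, so outside $\mathcal E$ it almost surely visits $\K_0$
infinitely often.

By \eqref{eq:trap}, there is a ball around $z^\star$ from which, at any late
epoch, the chain stays in $\B_{z^\star}$ forever with probability at least
$1/2$. By \eqref{eq:reach}, the conditional probability of $\mathcal E$ at
each late visit to $\K_0$ is at least $p/2$. L\'evy's zero--one law gives
$\PP(\mathcal E)=1$.

For each late $j$, \eqref{eq:contract} gives
\[
\sum_{k\ge j}\E\big[h_s(\x_k)\one\{\W_j,\dots,\W_k\in\B_{z^\star}\}\big]
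<\infty .
\]
Hence $\x_k\to0$ almost surely. The iterates of epoch $k$ are within
$C_0(\|\x_k\|+\eta_k)$ of $z^\star$, so they converge as
well.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:index}}
(a) Write $\|X\|_s=(\E\|X\|^s)^{1/s}$. For $s\ge2$ and Euclidean random
vectors with $\E[Y\mid X]=0$, we use the standard smoothness inequality
\[
\|X+Y\|_s^2\le\|X\|_s^2+(s-1)\|Y\|_s^2;
\]
see, e.g., \cite{pinelis}. It holds because $t\mapsto\|X+tY\|_s^2$ has zero
derivative at $0$ and, by H\"older's inequality, second derivative at most
$2(s-1)\|Y\|_s^2$.

For a unit vector $x$, we have $Ax=y_m$, where $y_0=x$ and
\[
y_t=(I-\mu H)y_{t-1}-\mu(H_{n_t}-H)(y_{t-1}-x).
\]
If $\|y_{t-1}\|_s\le1$, then
\[
\|y_t\|_s^2\le(1-\mu\nu)^2+4(s-1)\mu^2\varsigma^2=:q,
\]
and $q<(1-\mu\nu)^2+\mu\nu\le1$. By induction,
$\E\|Ax\|^s\le q^{s/2}$ for all unit $x$. So $\lambda_z(s)<1$.

(b) For $\omega=(n,\dots,n)$ we have $A=I-\Sigma H$, with
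$\Sigma=\mu\sum_{j<m}B_n^j\succ0$. The matrix $\Sigma H$ is similar to
$\Sigma^{1/2}H\Sigma^{1/2}\succeq\nu\Sigma$. So $A$ has spectral radius at
least $\nu\|\Sigma\|-1=\zeta$. Repeating this $\omega$ shows that
$\lambda_z(s)\ge N^{-m}\zeta^s$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:reach}}
Fix $\tau$, and take $m$ large enough that $\mu L\le1/2$. Consider an SVRG
epoch from $w$, with $g=\nabla J(w)\ne0$. Note that $\|g\|\le L\|w-y\|$ for
every critical point $y$.

\emph{Step 1: relaxed epochs.} A relaxed epoch is a sequence $v_0=w$,
$v_t=v_{t-1}-\mu(g+d_t)$, in which $d_t$ is a convex combination of the
vectors $\nabla Q_n(v_{t-1})-\nabla Q_n(w)$. It satisfies
$\|v_t-w\|\le\tau e^{\delta\tau}\|g\|$.

Draw each $n_t$ independently according to the weights in $d_t$, and let
$e_t$ be the distance from the resulting SVRG iterate to $v_t$. The sampling
errors at the points $v_t$ are independent and centered, so
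\[
\E e_t\le\mu\delta\sum_{j<t}\E e_j
+\mu\sqrt m\,\delta\tau e^{\delta\tau}\|g\| .
\]
By Gronwall's inequality, some sample sequence ends within
$C_1\|g\|/\sqrt m$ of $v_m$, where $C_1=\delta\tau^2e^{2\delta\tau}$.

\emph{Step 2: available targets.} All critical points have norm at most
$G/\rho$. Let $\mathcal D=\B(0,4G/\rho)$, and let $w,v\in\mathcal D$ satisfy
\begin{equation}\label{eq:target}
\|g\|/L\le\|v-w\|\le\Gamma\|g\| .
\end{equation}
We claim that some relaxed epoch ends at $v$ if $\tau\ge\Gamma+7/L$.

Use $d_t=0$ until the distance from $w$ is at least $\|g\|/L$. It is then at
most $1.5\|g\|/L$. At distance at least $\|g\|/L$, condition \eqref{eq:hull}
allows every $d_t$ of norm at most $2\|g\|$, and hence every step of length
at most $\mu\|g\|$. Move along the current sphere around $w$, which is
connected since $M\ge2$. Then move radially to $v$, and wait there. The path
stays within norm $12G/\rho$ and needs at most $(\Gamma+7/L)/\mu$ steps.

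\emph{Step 3: steering to a minimizer $z$.} Choose $r$ so that the balls
$\B(y,4r)$ around the critical points are disjoint and lie in $\mathcal D$.
Let $w\in\mathcal D$ be noncritical. If $w\in\B(y,r)$ for a critical point
$y\ne z$, aim at $v=y+2(w-y)$. Otherwise aim at $v=z$. By invertibility of
the Hessians and compactness, \eqref{eq:target} holds in both cases, with
$\Gamma$ depending only on $J$ and $G$. Put
$\tau_0=\max\{\Gamma+7/L,(\ln4)/\rho\}$.

For large $m$, an epoch of the first kind multiplies the distance to $y$ by a
factor in $[3/2,5/2]$. After finitely many of these, the second case applies.
An epoch of the second kind ends within $\min\{r,\|w-z\|/2\}$ of $z$.
Repeating it enters any neighborhood of $z$.

Finally, let $w\notin\mathcal D$. Uniform weights make the relaxed epoch a
run of gradient descent, so
\[
\|v_m\|\le e^{-\rho\tau}\|w\|+G/\rho\le\|w\|/2 .
\]
For each critical point $y$, we also have
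\[
\|v_m-y\|\ge(1-\mu L)^m\|w-y\|\ge e^{-2L\tau}\|g\|/L .
\]
Since $\|g\|\le2L\|w\|$, for large $m$ the sample sequence of Step~1 ends at
a noncritical point of norm at most $3\|w\|/4$. Finitely many such epochs
lead to a noncritical point of $\mathcal D$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:any}}
Let $\rho,L,G$ be as in Proposition~\ref{pr:reach}. Choose a finite set
$\mathcal S=-\mathcal S$ of symmetric matrices whose convex hull contains all
symmetric matrices of norm at most $3L$. Let $\phi$ be smooth, compactly
supported, and equal to $1$ on $\B(0,13G/\rho)$. Let $\chi$ be smooth and
compactly supported, with nonzero gradient at every critical point of $J$,
Hessian $0$ at $z^\star$, and Hessian $\Lambda I$ at the other local
minimizers. Take the $N=|\mathcal S|+2$ losses
\[
J(w)+\tfrac12\phi(w)w^\top Ew\quad(E\in\mathcal S),\qquad J(w)\pm\chi(w).
\]
They have weight decay and average $J$. The set $\mathcal S$ spans the
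symmetric matrices, so Assumptions~\ref{as:1} and~\ref{as:2} hold for small
$\mu$. So does Assumption~\ref{as:3}, by Proposition~\ref{pr:index}(a).

Every vector of norm at most $3L\|v-w\|$ equals $E(v-w)$ for a scaled
reflection $E$ with $\|E\|\le3L$. Since
$\|\nabla J(v)-\nabla J(w)\|\le L\|v-w\|$, condition \eqref{eq:hull} holds.
Fix $\tau\ge\tau_0$ with $\tau\lambda_{\min}(\nabla^2J(z^\star))>2$. All
local minimizers are then reachable for large $m$.

At $z^\star$, the convex hull of the $H_n$ contains $0$, so some $H_n$ is not
positive definite. By Proposition~\ref{pr:index},
$c_2/\mu\le\theta_{z^\star}<\infty$ for small $\mu$, with $c_2>0$ independent
of $\Lambda$ and $m$.

At another local minimizer $z$, apply Proposition~\ref{pr:index}(b) to the
loss $J-\chi$. As $m\to\infty$,
\[
\zeta\to\nu\,\frac{e^{\tau(\Lambda-\nu)}-1}{\Lambda-\nu}-1,
\]
and this limit tends to infinity with $\Lambda$. Taking first $\Lambda$ and
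then $m$ large gives $\mu\theta_z\le\tau\ln N/\ln\zeta\le c_2/2$. Hence
$z^\star$ is dominant.\hfill$\square$

\section{Numerical Example}
In dimension one, $\lambda_z(s)=\E|A|^s$, so the index can be computed
without simulation. Take $N=2$ and $\mu=1$, with $Q_1(w)=w$ and
$Q_2(w)=w^2/2-w$ near $z=0$. Then $B_1=1$, $B_2=0$ and $H=1/2$. By
\eqref{eq:A}, $A=(1-\boldsymbol j)/2$, where $\boldsymbol j$ is the length of
the final run of sample $1$ in the epoch, capped at $m-1$.

We compare three snapshot periods. (\emph{i}) For $m\le4$, we have
$|A|\le1$, with strict inequality for some $\omega$, so $\theta_z=\infty$.
(\emph{ii}) For $m=5$,
\[
\lambda_z(s)=\tfrac1{16}\big(10\cdot2^{-s}+1+(3/2)^s\big),
\]
which gives $\theta_z\approx6.66$. (\emph{iii}) As $m\to\infty$, we have
$\lambda_z(3)\to7/8$ and $\lambda_z(4)\to19/8$, so $3<\theta_z<4$ for large
$m$.

The gradient noise at $z$ has variance $(1-\alpha)^2$ in all three cases. Yet
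the time to leave a small ball exceeds every power of $1/(1-\alpha)$ in the
first case, by \eqref{eq:trap}, and is $O((1-\alpha)^{-4})$ in the last, by
Theorem~\ref{th:escape}.

\section{Conclusion}
For $\alpha$ near $1$, and under reachability, one index per minimum
determines the escape times, long-run weights and admissible power-law
schedules of $\alpha$-SVRG. When the global minimizer is dominant, an
intermediate $\alpha$ has polynomial iteration complexity, while
constant-step SGD has exponential complexity and SVRG fails. It remains open
whether reachability holds in neural network training, and whether minima of
large index there have low risk or generalize well.

\end{document}
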